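\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}
  {\begin{proof}\renewcommand{\qedsymbol}{$\lrcorner$}}{\end{proof}}

\newcommand{\agents}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mat}{\mathbf{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\supp}{\operatorname{supp}}

\title{Hedonic Seat Arrangements Stable up to\\
$O(\sqrt{\Delta}\log^4 n)$ Neighbors Always Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
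In \textsc{Seat Arrangement}, $n$ agents with additive preferences over each
other are assigned bijectively to the vertices of a seat graph. An arrangement
is stable if no two agents both gain by swapping seats. Under asymmetric
preferences there may be no stable arrangement, and we ask how close to
stability one can always get. We show that every instance, with any seat graph,
any real preferences, and even any values for the seats themselves, has an
arrangement that is stable once an agent comparing two seats may disregard
$O(\sqrt{d}\log^4 n)$ neighbors of a seat of degree $d$. The proof is
nonconstructive. The bound is optimal up to a factor polylogarithmic in $n$: for
fixed $\alpha>0$ and large $n$, every $\Delta$-regular seat graph with
$1\le\Delta\le n^{1-\alpha}$ admits binary preferences under which
$\Omega(\min\{\Delta,\sqrt{\Delta\log n}\})$ neighbors must be disregarded. The
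same construction gives binary instances without a stable arrangement on all
sufficiently long paths, which disproves a conjecture of Berriaud,
Constantinescu, and Wattenhofer.
\end{abstract}

\section{Introduction}

Suppose that $n$ agents are to be placed on the $n$ vertices of a graph, the
\emph{seat graph}. Each agent assigns a real number to every other agent, and
its utility is the sum of these numbers over its neighbors. The vertices may be
chairs at a dinner, desks in an office, or roles in an organization that are
adjacent when they share a project. Bodlaender, Hanaka, Jaffke, Ono, Otachi, and
van der Zanden~\cite{BHJOOZ} introduced this model as
\textsc{Seat Arrangement}. In the closely related model of Massand and
Simon~\cite{MS}, agents also have values for the seats themselves.

An arrangement is \emph{stable} if no two agents would both gain by exchanging
their seats. Symmetric preferences always admit one, by a potential
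argument~\cite{MS}. Without symmetry, a stable arrangement may not exist, and
deciding whether one exists is NP-hard on very simple seat
graphs~\cite{BHJOOZ,CCR}.

The agents have to be seated nevertheless. In this paper, we ask what can be
guaranteed for \emph{every} instance. We use the relaxation that is standard in
fair division: a swap counts as profitable only if it remains so whenever the
agent disregards up to $c$ of its current neighbors and up to $c$ of its new
ones. We call an arrangement \emph{$c$-stable} if no swap is profitable in this
sense for both agents. Ordinary stability is the case $c=0$. If the seat graph
has maximum degree $\Delta$, then $c=\Delta$ is trivial to achieve.

\subsection{Our contribution}

Our main result is that every instance has a $c$-stable arrangement with
$c=O(\sqrt{\Delta}\log^4 n)$ (Theorem~\ref{thm:main}). The seat graph, the
additive preferences, and the seat values are arbitrary. The bound is local, in
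that only $O(\sqrt d\log^4 n)$ neighbors are disregarded at a seat of degree
$d$, and it excludes envy cycles of every length. It improves on the trivial
bound when $d$ is much larger than $\log^8 n$. The method also applies when
agents influence each other at a distance (Corollary~\ref{cor:weighted}).

We complement this with a lower bound that holds graph by graph. For fixed
$\alpha>0$ and large $n$, every $\Delta$-regular seat graph with
$1\le\Delta\le n^{1-\alpha}$ has binary preferences that force
$c=\Omega(\min\{\Delta,\sqrt{\Delta\log n}\})$ (Theorem~\ref{thm:lower}). Thus,
the exponent $1/2$ is optimal, and some dependence on $n$ is necessary.
Moreover, every sufficiently large seat graph of bounded degree without isolated
vertices has binary preferences with no stable arrangement
(Theorem~\ref{thm:path}). For paths, Berriaud, Constantinescu, and
Wattenhofer~\cite{BCW} conjectured the opposite. Table~\ref{tab:results}
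collects the bounds.

\begin{table}[t]
\centering
\caption{The number $c$ of disregarded neighbors needed to guarantee a
$c$-stable arrangement. The lower bounds assume that $\Delta\le n^{1-\alpha}$
for a fixed $\alpha>0$ and that $n$ is large.}
\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Instances & Upper bound & Lower bound\\ \hline
Symmetric & $0$~\cite{MS} & $0$\\ \hline
No seat values, and regular or nonnegative
 & $O(\sqrt{\Delta\log n})$
 & $\Omega(\min\{\Delta,\sqrt{\Delta\log n}\})$\\ \hline
General & $O(\sqrt{\Delta}\log^4 n)$
 & $\Omega(\min\{\Delta,\sqrt{\Delta\log n}\})$\\ \hline
\end{tabular}
\end{table}

The upper bound in the middle row is easy, since a uniformly random arrangement
attains it (Proposition~\ref{prop:easy}). This fails once agents disagree about
which seats are good. For example, take a clique on $n/2$ seats and $n/2$
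isolated seats, and let half of the agents like everyone and the others dislike
everyone. A random arrangement then typically has a pair who both gain $n/2-1$.
In general, agents must be sorted into seats that suit them, while the sorting
itself determines what a seat is worth.

The natural approach is to find a fractional assignment by a fixed point theorem
and to round it within its support. However, the support may be one long cycle,
which contains just two arrangements, both far from their average. We therefore
do not round a fixed point. We construct a continuous map, all of whose fixed
points yield deterministic arrangements. The result is a general statement about
serial dictatorship (Theorem~\ref{thm:forecast}): there are a forecast of the
arrangement and an order of the agents such that, when the agents pick seats
according to the forecast, the forecast comes approximately true.

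\subsection{Related work}

Much of the work on \textsc{Seat Arrangement} concerns
complexity~\cite{BHJOOZ,CCR,KM}. The existence results that we know of restrict
the instance or the permitted swaps. They assume symmetry~\cite{BLCHW,MS}, two
classes of agents on a path or cycle~\cite{BCW}, or binary preferences with
swaps between nearby seats only~\cite{ALSV,BCW}. Berriaud et al.~\cite{BCW}
verified their conjecture for up to seven agents. They also studied the expected
number of stable arrangements under independent binary preferences. Our lower
bounds are likewise first-moment arguments, but they use random tournaments, in
which all arrangements have the same social welfare.

Our relaxation is modeled on envy-freeness up to one good~\cite{Budish}.
Square-root bounds of this kind were obtained through discrepancy theory for
fair division among groups~\cite{MSu} and for partitioning a friendship graph
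into groups of nearly equal size~\cite{LMNS}. The closest result in spirit is
the theorem of Azrieli and Shmaya~\cite{AS} that games with small individual
influence have approximate pure equilibria. There, players can randomize
independently, which a bijection does not allow. Approximate stability in large
matching markets~\cite{CKK} concerns a fixed number of large firms, whereas each
of our seats holds one agent. Arora, Frieze, and Kaplan~\cite{AFK} round
fractional assignments by cutting long cycles. This leaves some agents without a
seat from their support, and such agents may form blocking pairs.

The proof borrows several ideas. Geometrically shrinking rounds come from the
partial coloring method~\cite{Spencer}, and optimizing a random linear function
to reach a low-dimensional face appears in~\cite{ES}. We also use Maurey's
sampling argument~\cite{Pisier} and the analysis of near ties under exponential
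noise by Miller, Peng, and Xu~\cite{MPX}.

\section{Preliminaries}

Let $G=(V,E)$ be a graph on $n\ge2$ vertices. We write $N(v)$ and $d(v)$ for the
neighborhood and the degree of $v$, and $\Delta$ for the maximum degree. Let
$\ell=\ln n$ and $t_+=\max\{t,0\}$. Hidden constants are absolute unless stated
otherwise.

\subsection{Models}

The set of agents is $\agents=\{1,\dots,n\}$. Agent $p$ has a \emph{preference}
$f_p:\agents\to\R$ with $f_p(p)=0$, and \emph{seat values} $h_p:V\to\R$. We write
$f_p(D)=\sum_{q\in D}f_p(q)$. The model of~\cite{BHJOOZ} is the case with
\emph{no seat values}, that is, $h_p\equiv0$. An instance is \emph{binary} if it
has no seat values and all $f_p(q)\in\{0,1\}$.

\begin{definition}[Arrangement and utility]
An \emph{arrangement} is a bijection $\pi:\agents\to V$. With
$N_\pi(v)=\pi^{-1}(N(v))$, the \emph{utility} of $p$ is
$U_p(\pi)=h_p(\pi(p))+f_p(N_\pi(\pi(p)))$.
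\end{definition}

\begin{definition}[Stability up to $c$ neighbors]
Let $c:V\to\R_{\ge0}$, and let $\pi'$ arise from $\pi$ by swapping $p$ and $q$.
Agent $p$ \emph{$c$-envies} $q$ if
\[
U_p(\pi')-f_p(D')>U_p(\pi)-f_p(D)
\]
for all $D\subseteq N_\pi(\pi(p))$ and $D'\subseteq N_{\pi'}(\pi(q))$ with
$|D|\le c(\pi(p))$ and $|D'|\le c(\pi(q))$. The arrangement $\pi$ is
\emph{$c$-stable} if no two agents $c$-envy each other, and \emph{stable} if it
is $0$-stable.
\end{definition}

If all preferences lie in $[-1,1]$ and $p$ does not $c$-envy $q$, then $p$ gains
at most $c(\pi(p))+c(\pi(q))$ from the swap. In a binary instance with constant
$c$, a gain larger than $c$ implies $c$-envy.

Let $\Mat=\R^{\agents\times V}$. For $x\in\Mat$, we denote by $x_u\in\R^\agents$
the column of seat $u$, and by $\|x\|_1$ the sum of the absolute values of all
entries. The permutation matrix of $\pi$ is $x^\pi\in\Mat$.

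\subsection{Tools}

A set is \emph{semialgebraic} if it is described by a finite Boolean combination
of polynomial inequalities, and a map is semialgebraic if its graph is. Anything
defined from such sets by a first-order formula is again semialgebraic. We call
a map \emph{tame} if it is continuous and semialgebraic. The dimension of
semialgebraic sets is additive under products, is the maximum under finite
unions, and does not increase under semialgebraic maps~\cite[Ch.~4]{vdD}.

\begin{fact}[{\cite[Ch.~4, Corollary~1.6]{vdD}}]\label{fact:fiber}
Let $Y$ be semialgebraic with $\dim Y\le K$, and let $H:Y\to\R^k$ be
semialgebraic. For almost every $\nu\in\R^k$, we have $\dim H^{-1}(\nu)\le K-k$.
In particular, almost every fiber is empty if $K<k$.
\end{fact}

\begin{fact}[Finner~\cite{Finner}]\label{fact:finner}
Let each of the events $A_1,\dots,A_m$ be determined by a subset of a family of
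independent random variables, with every variable in at most $k$ of these
subsets. Then $\Pr[\bigcap_iA_i]\le\prod_i\Pr[A_i]^{1/k}$.
\end{fact}

We also use three standard tail bounds. By Hoeffding's
inequality~\cite{Hoeffding}, a sum of $d$ variables in $[0,1]$, independent or
sampled without replacement, exceeds its mean by $t$ with probability at most
$e^{-2t^2/d}$, and the same holds for the lower tail. By Bernstein's
inequality~\cite{BLM}, a sum of independent centered variables, each at most $b$
in absolute value and with total variance at most $v$, exceeds $t$ in absolute
value with probability at most $2\exp(-t^2/(2v+2bt/3))$. Finally, Stirling's
formula gives a constant $C_0\ge1$ such that
\begin{equation}\label{eq:anti}
\Pr[\Bin(d,1/2)\ge d/2+t]\ge\exp\bigl(-C_0(1+t^2/d)\bigr)
\qquad(d\ge1,\ 0\le t\le d/2).
\end{equation}

\section{Instability under Binary Preferences}

In this section, the preferences form a \emph{random tournament}: for each pair
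$\{p,q\}$, an independent fair coin decides whether $(f_p(q),f_q(p))$ is $(1,0)$
or $(0,1)$. There are no seat values.

\begin{lemma}\label{lem:tournament}
Let $1\le d\le\Delta$, $k\in\R$, $0<\sigma\le1$, and
$\rho=\Pr[\Bin(d,1/2)\ge k]$. Suppose that $\sigma^2\rho^2n\ge16\Delta\ell$. With
probability at least $1-(2/n)^n$, the following holds for every arrangement.
Every set of at least $\sigma n$ agents on seats of degree $d$ contains two
agents who both have utility at least $k$ after swapping with each other.
\end{lemma}

\begin{proof}
Fix an arrangement and such a set $S$. Since
$|S|\ge16\Delta\ell\ge2(\Delta+1)$, at least $\sigma^2n^2/4$ pairs in $S$ have
nonadjacent seats. For such a pair $\{p,q\}$, the utility of $p$ after the swap
is determined by the $d$ coins between $p$ and the neighbors of $q$, and that of
$q$ by $d$ other coins. Both are at least $k$ with probability $\rho^2$.

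The coin of $\{a,b\}$ is used only by pairs consisting of $a$ and a neighbor of
$b$, or of $b$ and a neighbor of $a$. There are at most $2\Delta$ of these. By
Fact~\ref{fact:finner}, all pairs fail with probability at most
$\exp(-\rho^2\sigma^2n^2/(8\Delta))\le n^{-2n}$. There are at most $n^n2^n$
choices of the arrangement and $S$.
\end{proof}

\begin{theorem}\label{thm:path}
For every $\Delta$ there is $n_0$ such that every seat graph with $n\ge n_0$
vertices, maximum degree $\Delta$, and no isolated vertex has a binary instance
with no stable arrangement. In particular, this holds for all sufficiently long
paths.
\end{theorem}

\begin{proof}
For large $n$, some tournament satisfies the conclusion of
Lemma~\ref{lem:tournament} for all $d\in\{1,\dots,\Delta\}$, with $k=d$ and
$\sigma=1/(2\Delta^2)$. Consider any arrangement. Each of the at least $n/2$
edges has an endpoint whose agent values the other at $0$. Hence at least
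$n/(2\Delta)$ agents have utility below the degree of their seat, and at least
$\sigma n$ of them have the same degree $d$. Two of these reach utility $d$ by
swapping, so both gain.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there are $\kappa>0$ and $n_0$ with the following
property. Every $\Delta$-regular seat graph with $n\ge n_0$ and
$1\le\Delta\le n^{1-\alpha}$ has a binary instance in which every arrangement has
two agents who both gain at least
$\lambda=\min\{\Delta/4,\kappa\sqrt{\Delta\ln n}\}$ by swapping. Hence no
arrangement is $c$-stable for a constant $c<\lambda$.
\end{theorem}

\begin{proof}
Let $\kappa^2=\alpha/(16C_0)$, $\sigma=\kappa^2/4$, and $k=\Delta/2+2\lambda$. By
\eqref{eq:anti}, we have $\rho\ge e^{-C_0}n^{-\alpha/4}$, so
Lemma~\ref{lem:tournament} applies with $d=\Delta$ for large $n$.

For an arrangement $\pi$ and a set $S$ of agents, let
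$e(S)=\sum_{p\in S}(U_p(\pi)-\Delta/2)$. An edge inside $\pi(S)$ contributes $0$
to $e(S)$, and each edge leaving $\pi(S)$ independently contributes $\pm1/2$.
Thus $e(\agents)=0$. By Hoeffding's inequality and a union bound, with
probability at least $1-(2/n)^n$, all $\pi$ and $S$ satisfy
\begin{equation}\label{eq:excess}
-e(S)\le\min\bigl\{\Delta|S|/2,\ \sqrt{\Delta|S|n\ell}\bigr\}.
\end{equation}
Fix a tournament satisfying \eqref{eq:excess} and the conclusion of the lemma.

Given $\pi$, let $S$ consist of the agents with utility at most
$\Delta/2+\lambda$. If $|S|\le n/2$, then
$-e(S)=e(\agents\setminus S)\ge\lambda n/2$. By \eqref{eq:excess}, this gives
$|S|\ge n/4$ if $\lambda=\Delta/4$, and $|S|\ge\kappa^2n/4$ otherwise. In all
cases $|S|\ge\sigma n$. So two agents in $S$ reach utility $\Delta/2+2\lambda$ by
swapping.
\end{proof}

\section{Existence of Approximately Stable Arrangements}

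We first show that it is enough to predict certain counts. For $t\ge0$, let
$S^+_{p,t}=\{q: f_p(q)>t\}$ and $S^-_{p,t}=\{q: f_p(q)<-t\}$. The family $\cS$ of
all these sets has at most $n^2$ members. For $y\in\Mat$, let
$y(S,v)=\sum_{q\in S}\sum_{u\in N(v)}y(q,u)$, so that
$x^\pi(S,v)=|S\cap N_\pi(v)|$. Given $b:V\to\mathbb{Z}_{\ge0}$, we define a table
$T^b(y)\in\Mat$ of predicted utilities by
\[
T^b(y)(p,v)=h_p(v)+\int_0^\infty\Bigl[\bigl(y(S^+_{p,t},v)-b(v)\bigr)_+
-\bigl(y(S^-_{p,t},v)-b(v)\bigr)_+\Bigr]\,dt.
\]
The integral is a finite weighted sum, so the map $T^b$ is tame.

\begin{lemma}\label{lem:counts}
Every instance has a number $\zeta>0$ with the following property. Suppose that
$|x^\pi(S,v)-y(S,v)|\le b(v)$ for all $S\in\cS$ and $v\in V$, and that $p$
$(2b+1)$-envies $q$ in $\pi$. Then $T^b(y)(p,\pi(q))>T^b(y)(p,\pi(p))+\zeta$.
\end{lemma}

\begin{proof}
Choose $\zeta$ smaller than every positive difference between two of the
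finitely many numbers $h_p(v)+f_p(D)$. Let $u=\pi(p)$ and $v=\pi(q)$. By
assumption, every $S\in\cS$ and $w\in V$ satisfy
\[
\bigl(x^\pi(S,w)-2b(w)\bigr)_+\le\bigl(y(S,w)-b(w)\bigr)_+\le x^\pi(S,w).
\]
For an integer $k\ge0$, the integral $\int_0^\infty(x^\pi(S^+_{p,t},w)-k)_+\,dt$
is the sum of the positive values of $f_p$ on $N_\pi(w)$ without the $k$ largest
ones. The same holds for $S^-_{p,t}$ and the magnitudes of the negative values.

Let $D'$ consist of the $2b(v)$ agents in $N_\pi(v)$ with the largest positive
values, or all positively valued ones if there are fewer, together with $q$ if
$u\in N(v)$. Similarly, let $D$ consist of up to $2b(u)$ agents in $N_\pi(u)$
with the most negative values. The swap changes $N_\pi(v)$ only by replacing $p$
with $q$ when $u\in N(v)$, and $f_p(p)=0$. Therefore,
\[
T^b(y)(p,v)\ \ge\ U_p(\pi')-f_p(D')\ >\ U_p(\pi)-f_p(D)+\zeta
\ \ge\ T^b(y)(p,u)+\zeta. \qedhere
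\]
\end{proof}

\subsection{Easy cases}

\begin{proposition}\label{prop:easy}
Suppose that there are no seat values, and that the seat graph is regular or the
preferences are nonnegative. Then a uniformly random arrangement is $c$-stable
for $c=2\lceil\sqrt{2\Delta\ln n}\rceil+1$ with probability at least $1-2/n$.
\end{proposition}

\begin{proof}
Let all entries of $y$ be $1/n$, and let $b\equiv\lceil\sqrt{2\Delta\ell}\rceil$.
By Hoeffding's inequality, each of the at most $n^3$ bounds assumed in
Lemma~\ref{lem:counts} fails with probability at most $2n^{-4}$. If $G$ is
regular, $T^b(y)(p,v)$ does not depend on $v$, so there is no $c$-envy. If the
preferences are nonnegative, it is a nondecreasing function of $d(v)$, so an
agent can $c$-envy only agents on seats of higher degree.
\end{proof}

\subsection{General case}

A \emph{test} is a linear function $L(x)=\sum_{q,u}L(q,u)x(q,u)$ on $\Mat$ such
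that
\[
\sum_{u\in V}\omega_L(u)^2\le1,\qquad\text{where }\omega_L(u)=\max_q|L(q,u)|.
\]
For a family $\cL$ of tests, let $\|x\|_\cL=\max_{L\in\cL}|L(x)|$, which is $0$
if $\cL$ is empty. Note that $\|x\|_\cL\le\|x\|_1$. The next theorem is proved in
Section~\ref{sec:forecast}. In it, $y$ is a forecast of the arrangement and
$T(y)$ lists the utilities that the agents then expect from the seats.

\begin{theorem}\label{thm:forecast}
There is an absolute constant $C_1$ such that the following holds. Let $\cL$ be a
family of at most $n^3$ tests, let $T:\Mat\to\Mat$ be tame, and let $\zeta>0$.
Then there are $y\in\Mat$, an arrangement $\pi$, and an order of the agents such
that
\begin{enumerate}
\item[(a)] $T(y)(p,\pi(q))\le T(y)(p,\pi(p))+\zeta$ whenever $p$ precedes $q$, and
\item[(b)] $\|x^\pi-y\|_\cL\le C_1\ln^4n$.
\end{enumerate}
\end{theorem}

Our main result follows.

\begin{theorem}\label{thm:main}
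There is an absolute constant $C_2$ such that every instance of
\textsc{Seat Arrangement}, with or without seat values, has a $c$-stable
arrangement for $c(v)=C_2\sqrt{d(v)}\ln^4n$. Moreover, the agents can be ordered
so that no agent $c$-envies a later one in this arrangement.
\end{theorem}

\begin{proof}
For $S\in\cS$ and a nonisolated seat $v$, the function
$x\mapsto x(S,v)/\sqrt{d(v)}$ is a test. Apply Theorem~\ref{thm:forecast} to these
tests, to $T^b$ with $b(v)=\lceil C_1\sqrt{d(v)}\,\ell^4\rceil$, and to the number
$\zeta$ from Lemma~\ref{lem:counts}. By (b), the lemma applies, and by (a), no
agent $(2b+1)$-envies a later one. For large $C_2$, we have $2b(v)+1\le c(v)$ at
every nonisolated seat. An isolated seat has no neighbors to disregard.
\end{proof}

Bodlaender et al.~\cite{BHJOOZ} suggest letting agents be influenced by more than
their direct neighbors; see also~\cite{BS}. Theorem~\ref{thm:forecast} covers
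additive models of this kind.

\begin{corollary}\label{cor:weighted}
Suppose that the utilities are
$U_p(\pi)=h_p(\pi(p))+\sum_{q\ne p}g(p,\pi(p),q,\pi(q))$, and that $s>0$ satisfies
$\sum_{u\ne v}\max_{q\ne p}g(p,v,q,u)^2\le s^2$ for all $p$ and $v$. Then there is
an arrangement in which no two agents both gain more than $O(s\log^4n)$ by
swapping.
\end{corollary}

\begin{proof}
Set $g(p,v,q,u)=0$ if $q=p$ or $u=v$. Apply Theorem~\ref{thm:forecast} with the
tests $L_{p,v}(q,u)=g(p,v,q,u)/s$, with $T(y)(p,v)=h_p(v)+sL_{p,v}(y)$, and with
$\zeta=s$. We have $U_p(\pi)=T(x^\pi)(p,\pi(p))$, and the utility of $p$ after a
swap with $q$ is within $s$ of $T(x^\pi)(p,\pi(q))$. So the earlier of the two
agents gains at most $2s+2sC_1\ell^4$.
\end{proof}

For example, let the seats form a square grid, and let an agent $q$ at distance
$k$ from $p$ contribute $f_p(q)/k$, where $|f_p(q)|\le1$. These contributions can
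add up to $\Theta(\sqrt n)$, but $s=O(\sqrt{\log n})$, so the bound on the gain is
$O(\log^{4.5}n)$.

\section{Serial Dictatorship with a Forecast}\label{sec:forecast}

In this section, we prove Theorem~\ref{thm:forecast}. We may assume that $n$ is
larger than any given constant. Indeed, for bounded $n$ we can take $y=0$, let the
agents pick their best free seats under $T(0)$ one by one, and enlarge $C_1$.

We begin with an outline. The outcome of serial dictatorship is discontinuous in
the forecast, and one tie can move every agent. Section~\ref{sec:plans} shows that
over a $K$-dimensional set of forecasts, the outcome can be made continuous if
$O(K)$ seats are left unsettled. Section~\ref{sec:compress} shows that a change on
$m$ seats can be forecast with small error using only $m/20$ parameters. In
Section~\ref{sec:fixed}, the forecast is a sum of such terms for
$m=n,n/2,n/4,\dots$, one for each round of seating. Requiring the first term to
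match the first round eliminates its parameters and halves the bound on the
dimension. The second round can therefore leave half as many seats unsettled, and
so on. When the dimension reaches $0$, every seat is settled.

\subsection{Continuous seating}\label{sec:plans}

A \emph{round} consists of one \emph{turn} for each agent, in the order
$1,\dots,n$. A \emph{record} $\tau$ specifies, for each turn of finitely many
rounds, an action: the agent passes or requests a seat. A request \emph{wins} if
it is the first request for that seat, and a seat is \emph{vacant} if it is never
requested. Let $x^\tau\in\Mat$ be the $0/1$ matrix of the winning requests. For a
table $T\in\Mat$, the record is \emph{$T$-legal} if
\begin{enumerate}
\item[(L1)] no agent makes a request after it has won, and
\item[(L2)] when $p$ requests $u$, every seat $v$ with $T(p,v)>T(p,u)+\zeta$ has
been requested earlier.
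\end{enumerate}
A $T(y)$-legal record without vacant seats defines an arrangement, by (L1). If we
order the agents by the times at which they win, then (L2) gives part (a) of
Theorem~\ref{thm:forecast}.

A \emph{plan} $\mu$ specifies a probability distribution over the actions for each
turn. The \emph{records of $\mu$} are those that use an action from the support at
every turn. The plan is $T$-legal if all its records are. Let $\bar x(\mu)$ be the
expectation of $x^\tau$ when the turns are sampled independently. It is a
polynomial in the probabilities, and its columns have $\ell_1$-norm at most $1$.

A plan is \emph{$K$-tight} if at most $K$ turns have more than one action in their
support and each of its records has at most $K$ vacant seats. A plan $\mu'$
\emph{extends} $\mu$ if it has one more round, and the support of each old turn in
$\mu'$ is contained in its support in $\mu$.

\begin{lemma}\label{lem:change}
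If $\mu$ is $K$-tight and $\mu'$ extends $\mu$, then
$\|\bar x(\mu')-\bar x(\mu)\|_1\le5K$.
\end{lemma}

\begin{proof}
Any record of $\mu'$ is obtained from any record of $\mu$ by changing at most $K$
turns, which gives another record of $\mu$, and appending a round. Changing a turn
affects at most two columns of $x^\tau$, each by at most $2$. The new round only
fills vacant seats.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $Y\subseteq Q$ be compact semialgebraic sets, and let $K\ge0$ be an integer
with $\dim Y\le K$. Let $z\mapsto T_z$ and $z\mapsto\mu_z$ be tame maps on $Q$,
where $\mu_z$ is a $T_z$-legal plan with a fixed number of rounds, possibly zero.
Then there is a tame map $z\mapsto\mu'_z$ on $Q$ such that $\mu'_z$ is $T_z$-legal
and extends $\mu_z$ for all $z\in Q$, and $\mu'_z$ is $K$-tight for all $z\in Y$.
\end{lemma}

\begin{proof}
We consider two kinds of \emph{choices} $e$. Each has finitely many options $a$
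with tame scores $g_{e,a}(z)$.
\begin{itemize}
\item Each old turn is a choice. Its options are the $n+1$ actions, scored by
their probabilities in $\mu_z$. The best score is at least $1/(n+1)$.
\item The \emph{ranking} of each agent $p$ is a choice. Its options are the linear
orders $\succeq$ of $V$, with score $-\max_{u\succeq v}(T_z(p,v)-T_z(p,u))$. The
best score is $0$.
\end{itemize}
Let $\eta=\min\{\zeta,1/(n+1)\}/3$. We add a constant $\nu_{e,a}\in[0,\eta]$ to
each score. The \emph{gap} of an option is the amount by which its perturbed score
falls short of the best perturbed score of the same choice.

\begin{claim}\label{cl:generic}
We can pick $\nu$ and $\delta\in(0,\eta]$ so that, for every $z\in Y$, the number
of options with gap at most $\delta$ exceeds the number of choices by at most $K$.
\end{claim}

\begin{claimproof}
Consider a nonempty set $\Omega_e$ of options for each choice, with
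$\sum_e(|\Omega_e|-1)=K+1$. Subtract the perturbed score of one fixed member of
each $\Omega_e$ from those of the other members. This gives a vector
$H(z)-\Lambda(\nu)\in\R^{K+1}$, where $H$ is tame and $\Lambda$ is linear and
surjective. By Fact~\ref{fact:fiber}, $H(Y)$ has measure zero, so for almost every
$\nu$ this vector does not vanish on $Y$. Pick such a $\nu$ for all of the finitely
many systems $(\Omega_e)$ at once. By compactness, there is $\delta\in(0,\eta]$
such that all these vectors have maximum norm greater than $\delta$ on $Y$. Hence
no such system consists only of options with gap at most $\delta$.
\end{claimproof}

Now let $z\in Q$. The \emph{entry time} $t_{e,a}$ of an option is its gap times
$(n+1)/\delta$. For $s\in[1,n+1]$, let $\Omega_e(s)=\{a:t_{e,a}\le s\}$. These sets
are nonempty and grow with $s$. Their members have unperturbed score within $2\eta$
of the best. So for an old turn, $\Omega_e(s)$ lies in the support of $\mu_z$. For
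the ranking of $p$, every order in $\Omega_e(s)$ puts $v$ above $u$ whenever
$T_z(p,v)>T_z(p,u)+\zeta$.

A choice is \emph{decided} at $s$ if $|\Omega_e(s)|=1$. An agent is \emph{active}
at $s$ if its ranking is decided and it wins in no record of the old rounds with
actions from the sets $\Omega_e(s)$. Let $B_0(s)$ be the set of seats requested by
the decided old turns. In the \emph{simulation at $s$}, the seats in $B_0(s)$ are
taken at the start. Then, in the order $1,\dots,n$, each active agent requests and
takes its highest-ranked free seat, and each inactive agent passes. There are
enough seats, because in any one of the records above, the seats of $B_0(s)$ are
won by distinct agents, who are inactive. Let $B_p(s)$ be the set of seats taken
after the turn of $p$.

\begin{claim}\label{cl:monotone}
If $s\le s'$, then $B_p(s')\subseteq B_p(s)$ for all $p\ge0$.
\end{claim}

\begin{claimproof}
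A choice decided at $s'$ is decided at $s$, with the same option. This proves the
case $p=0$. Also, an agent active at $s'$ is active at $s$, with the same ranking.
Suppose that the claim holds for $p-1$ and that $p$ takes $u$ at $s'$. All seats
that $p$ ranks above $u$ lie in $B_{p-1}(s')\subseteq B_{p-1}(s)$. So either
$u\in B_{p-1}(s)$, or $p$ also takes $u$ at $s$.
\end{claimproof}

We define $\mu'_z$ as follows. At an old turn $e$, action $a$ has probability
proportional to $(1-t_{e,a})_+$. In the new round, agent $p$ draws $s_p$ uniformly
from $[p,p+1]$ and acts as in the simulation at $s_p$. This plan extends $\mu_z$.

To see that it is tame, note that the simulation at $s$ depends only on the set $A$
of options with entry time at most $s$. The probability that $s_p$ produces a given
set $A$ is
\[
\Bigl(\min\bigl\{p+1,\min_{(e,a)\notin A}t_{e,a}\bigr\}
-\max\bigl\{p,\max_{(e,a)\in A}t_{e,a}\bigr\}\Bigr)_+,
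\]
which is a tame function of $z$.

Next, consider a record of $\mu'_z$. Its old actions lie in the sets $\Omega_e(1)$,
and its new actions come from times $s_1\le\dots\le s_n$. Put $s_0=1$. We show by
induction that all seats in $B_p(s_p)$ have been requested after the first $p$ new
turns. This is clear for $p=0$. By Claim~\ref{cl:monotone}, the seats in
$B_{p-1}(s_p)\subseteq B_{p-1}(s_{p-1})$ have been requested before the new turn of
$p$, and $p$ itself requests the remaining seat of $B_p(s_p)$, if there is one. In
particular, every seat that $p$ ranks above its request has been requested
earlier, which gives (L2). An active agent has not won before, which gives (L1).

Finally, let $z\in Y$. Fix one option of gap $0$ for each choice. By
Claim~\ref{cl:generic}, at most $K$ other options enter by time $n+1$. An old turn
has two actions in its support only if one of these options belongs to it and
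enters before time $1$. The new turn of $p$ has two only if one of these options
enters during $(p,p+1)$. So at most $K$ turns have more than one action.

At time $n+1$, at most $K$ choices are undecided, so at most $K$ agents own an
undecided turn or ranking. Every other inactive agent wins at a decided turn in
some record, and this must be the first decided turn that requests its seat. There
are at most $|B_0(n+1)|$ such turns. Hence at least $n-K-|B_0(n+1)|$ agents are
active, and $|B_n(n+1)|\ge n-K$. Every record of $\mu'_z$ requests all seats of
$B_n(s_n)\supseteq B_n(n+1)$, so $\mu'_z$ is $K$-tight.
\end{proof}

\subsection{Low-dimensional forecasts}\label{sec:compress}

For $m>0$, consider the compact convex set
\[
X_m=\{x\in\Mat:\ \|x\|_1\le m,\ \text{and }\|x_u\|_1\le1\text{ for all }u\in V\}.
\]
It has dimension $n^2$. We show that it can be mapped continuously to a set of
dimension at most $m/20$ while changing each test only slightly. We first need a
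bound on near ties.

\begin{lemma}\label{lem:noise}
Let $\varepsilon=1/400$ and $\eta=\varepsilon/20$. Let $\Gamma_0=0$, and let
$\Gamma_1,\dots,\Gamma_k$ be independent, each a constant plus an exponential
variable of mean $1$. Let $N+1$ be the number of indices $a\ge0$ with
$\Gamma_a\ge\max_b\Gamma_b-\eta$. Let $I=1$ if $0$ is not such an index, and $I=0$
otherwise. Then $\Ex[e^{N-\varepsilon I}]\le1$.
\end{lemma}

\begin{proof}
Let $1\le j\le k$, and let $J$ index the $j$ largest of $\Gamma_1,\dots,\Gamma_k$.
Condition on $J$ and on the values outside $J$, and let
$s=\max_{a\notin J}\Gamma_a\ge0$. By memorylessness, the variables in $J$ remain
independent shifted exponentials of mean $1$ above their shifts. So each of them
satisfies
\[
\Pr[|\Gamma_a-s|\le\eta]\le(e^{2\eta}-1)\Pr[\Gamma_a>s+\eta]
\le3\eta\Pr[\Gamma_a>s+\eta].
\]
If $N\ge j$, then all indices in $J$ and some index outside $J$ are within $\eta$
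of the maximum, so $|\Gamma_a-s|\le\eta$ for all $a\in J$. If instead
$\Gamma_a>s+\eta$ for all $a\in J$, then $I=1$. Multiplying over $J$ and averaging
gives $\Pr[N\ge j]\le(3\eta)^j\Pr[I=1]$. Since
$e^{N-\varepsilon I}\le e^N-(1-e^{-\varepsilon})I$, we obtain
\[
\Ex[e^{N-\varepsilon I}]\le1+\Pr[I=1]\Bigl(\sum_{j\ge1}(3e\eta)^j
-(1-e^{-\varepsilon})\Bigr).
\]
The sum is at most $\varepsilon/2\le1-e^{-\varepsilon}$.
\end{proof}

\begin{lemma}\label{lem:step}
For every $m\ge200$, there are tame maps $Z:X_m\to\Mat$ and $R:X_m\to X_{m/2}$ such
that $\dim Z(X_m)\le m/40$ and $\|x-Z(x)-R(x)\|_\cL=O(\ell^2)$ for all $x\in X_m$.
\end{lemma}

\begin{proof}
We replace $x$ with the cheapest approximation under random costs, and show that
the solution lies on a low-dimensional face outside a small set of seats. Let
$\varepsilon$ and $\eta$ be as in Lemma~\ref{lem:noise}, and let
$\gamma=\eta^2/180$. Choose a constant $C$ with $18/C+72/(C\gamma)\le1/80$, and let
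$\beta=C\ell^2$.

For $L\in\cL$, let $\bar L$ be $L$ with the columns $u$ satisfying
$\omega_L(u)>1/\ell$ set to zero. The values $\omega_L(u)$ of these columns sum to
at most $\ell$. Therefore,
\begin{equation}\label{eq:trunc}
|L(x)-\bar L(x)|\le\ell\max_u\|x_u\|_1\qquad(x\in\Mat).
\end{equation}

The \emph{options} of a seat are the zero vector and the $2n$ signed standard basis
vectors of $\R^\agents$. The \emph{cost} of option $a$ at seat $u$ is
$\theta_{u,0}=0$ for $a=0$, and $\theta_{u,a}=8\ell-\xi_{u,a}$ otherwise, where the
$\xi_{u,a}$ are independent exponential variables of mean $1$. For $w\in\R^\cL$, let
\[
g^w_{u,a}=\sum_{L\in\cL}w_L\sum_{q\in\agents}\bar L(q,u)\,a(q).
\]
Call an option \emph{$w$-cheap} at $u$ if it minimizes $\theta_{u,a}+g^w_{u,a}$ up
to an additive $\eta$. Let $N_u(w)+1$ be the number of $w$-cheap options at $u$, and
let $I_u(w)\in\{0,1\}$ indicate that $0$ is not one of them.

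Let $\cN=\{w\in(\gamma\mathbb{Z})^\cL:\|w\|_1\le18m/(C\ell)\}$. Then
$|\cN|\le(2n^3+1)^{18m/(C\gamma\ell)}\le e^{72m/(C\gamma)}$. For fixed $w$,
Lemma~\ref{lem:noise} applies independently at each seat, with
$\Gamma_a=-\theta_{u,a}-g^w_{u,a}$. By Markov's inequality and a union bound, with
probability at least $1-1/e$,
\begin{equation}\label{eq:ties}
\sum_uN_u(w)\le\varepsilon\sum_uI_u(w)+\frac{72m}{C\gamma}+1
\qquad\text{for all }w\in\cN.
\end{equation}
With probability at least $1-2/n^2$, all nonzero options have cost in
$[4\ell,8\ell]$. We fix costs with both properties.

Let $\lambda=(\lambda_u)_{u\in V}$ range over tuples of probability distributions on
the options, and let $z(\lambda)\in\Mat$ have the columns $\sum_a\lambda_{u,a}a$.
Given $x\in X_m$, we minimize
\[
F_x(\lambda)=\langle\theta,\lambda\rangle+\frac{\|\lambda\|_2^2}{2n}
+\frac m2\sum_{L\in\cL}\bigl(|\bar L(z(\lambda)-x)|-\beta\bigr)_+^2 .
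\]
This function is strictly convex and differentiable, so it has a unique minimizer,
which is a tame function of $x$. From now on, $\lambda$ is this minimizer. Put
$z=z(\lambda)$, $r_L=\bar L(z-x)$, and
$w_L=m\operatorname{sgn}(r_L)(|r_L|-\beta)_+$. These are also tame in $x$, and the
gradient of $F_x$ at $\lambda$ is $\theta+\lambda/n+g^w$.

\begin{claim}\label{cl:opt}
We have $\sum_u(1-\lambda_{u,0})\le3m$, $\|z-x\|_\cL=O(\ell^2)$, and
$\|w\|_1\le9m/(C\ell)$.
\end{claim}

\begin{claimproof}
Let $\lambda^x_u$ give weight $|x(q,u)|$ to the $q$th basis vector with the sign of
$x(q,u)$, and the remaining weight to $0$. Then $z(\lambda^x)=x$ and
$F_x(\lambda)\le F_x(\lambda^x)\le8\ell m+1/2\le9\ell m$. All terms of $F_x$ are
nonnegative, and nonzero options cost at least $4\ell$, which gives the first bound.
We also get $|r_L|\le\beta+\sqrt{18\ell}$, which gives the second by
\eqref{eq:trunc}. By optimality,
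$\langle\theta+\lambda/n+g^w,\lambda^x-\lambda\rangle\ge0$. Hence
\[
\beta\|w\|_1\le\sum_Lw_Lr_L=\langle g^w,\lambda-\lambda^x\rangle
\le\langle\theta+\lambda/n,\lambda^x\rangle\le8\ell m+1\le9\ell m,
\]
which gives the third.
\end{claimproof}

Let $W_u=\sum_L|w_L|\,\omega_L(u)^2$ and $\chi_u=\min\{1,(\ell W_u-1)_+\}$. We define
the two maps by
\[
Z(x)_u=(1-\chi_u)z_u,\qquad R(x)_u=\chi_uz_u .
\]
They are tame and sum to $z$, so the error bound follows from Claim~\ref{cl:opt}.
Since $\sum_uW_u\le\|w\|_1$, at most $\ell\|w\|_1\le9m/C$ seats have $\chi_u>0$. In
particular, $R(x)\in X_{m/2}$. It remains to bound the dimension. Let
$V'=\{u:\chi_u<1\}$, so that $W_u<2/\ell$ on $V'$.

\begin{claim}\label{cl:net}
There is $w'\in\cN$ such that, for every $u\in V'$, all options in $\supp\lambda_u$
are $w'$-cheap at $u$.
\end{claim}

\begin{claimproof}
Round each $w_L$ independently and without bias to one of the two nearest multiples
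$w'_L$ of $\gamma$. The variance of $w'_L$ is at most $\gamma|w_L|$, and
$\Ex\|w'\|_1=\|w\|_1$. So $w'\in\cN$ with probability at least $1/2$. For $u\in V'$
and $a\ne0$, the difference $g^{w'}_{u,a}-g^w_{u,a}$ is a sum of independent centered
terms, each at most $\gamma/\ell$ in absolute value, with total variance at most
$\gamma W_u\le2\gamma/\ell$. By Bernstein's inequality, it exceeds $\eta/3$ in
absolute value with probability at most $2\exp(-\eta^2\ell/(45\gamma))=2n^{-4}$. Thus,
some $w'\in\cN$ makes all these differences at most $\eta/3$ in absolute value.

By optimality, an option in $\supp\lambda_u$ minimizes the gradient among the options
of $u$. So it minimizes $\theta_{u,a}+g^w_{u,a}$ up to $1/n$, and
$\theta_{u,a}+g^{w'}_{u,a}$ up to $1/n+2\eta/3\le\eta$.
\end{claimproof}

If $u\in V'$ and $I_u(w')=1$, then $\lambda_{u,0}=0$. By Claim~\ref{cl:opt}, we get
$\sum_uI_u(w')\le3m+9m/C$. Now \eqref{eq:ties} and Claim~\ref{cl:net} yield
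\[
\sum_{u\in V'}(|\supp\lambda_u|-1)+|\{u:\chi_u>0\}|
\le3\varepsilon m+1+\frac{18m}{C}+\frac{72m}{C\gamma}\le\frac m{40}.
\]
The column $Z(x)_u$ lies in the convex hull of $\supp\lambda_u$ if $\chi_u=0$, lies in
the convex hull of $\supp\lambda_u\cup\{0\}$ if $0<\chi_u<1$, and is $0$ if
$\chi_u=1$. Hence $Z(x)$ lies in a product of convex hulls of options that has
dimension at most $m/40$. There are only finitely many such products.
\end{proof}

\begin{corollary}\label{cor:compress}
For $0<m\le n$, there is a tame map $\Phi_m:X_m\to\Mat$ such that
$\dim\Phi_m(X_m)\le m/20$ and $\|x-\Phi_m(x)\|_\cL=O(\ell^3)$ for all $x\in X_m$.
\end{corollary}

\begin{proof}
For $m<200$, let $\Phi_m=0$, which has error at most $200$. Otherwise, let
$\Phi_m=Z+\Phi_{m/2}\circ R$. By induction, the image has dimension at most
$m/40+m/40$. There are $O(\ell)$ steps, each with error $O(\ell^2)$.
\end{proof}

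\subsection{The fixed point}\label{sec:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
Let $m_j=n/2^{j-1}$, and let $r=O(\ell)$ be the first index with $m_r<10$. Write
$X^j=X_{m_j}$ and $\Phi^j=\Phi_{m_j}$. Let
\[
Q=\prod_{j=1}^r\Phi^j(X^j),\qquad
K_j=\sum_{i=j}^r\lfloor m_i/20\rfloor\le m_j/10 .
\]
Then $K_r=K_{r+1}=0$. A point $z=(z_1,\dots,z_r)\in Q$ represents the forecast
$y(z)=3\sum_jz_j$, and we put $T_z=T(y(z))$.

For $j=1,\dots,r$, we construct a tame family $\mu^j_z$ of $T_z$-legal plans with $j$
rounds, and a matrix $\nu_j\in\Mat$ with $\|\nu_j\|_1\le1/3$. We start from the plan
$\mu^0_z$ with no rounds, and write $D_j(z)=\bar x(\mu^j_z)-\bar x(\mu^{j-1}_z)$. Our
goal is to find $\rho_j\in X^j$ such that $z_j=\Phi^j(\rho_j)$ and
\begin{equation}\tag{$\mathrm{E}_j$}
\rho_j=D_j(z)/3+\nu_j
\end{equation}
hold for all $j$.

For $0\le j\le k\le r$, let $A_k^j$ be the set of points
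$(\rho_1,\dots,\rho_k,z)\in X^1\times\dots\times X^k\times Q$ that satisfy
$z_i=\Phi^i(\rho_i)$ for $i\le k$ and $(\mathrm{E}_i)$ for $i\le j$. These sets are
compact and semialgebraic. We maintain the invariant
\begin{equation}\label{eq:dim}
\dim A_k^j\le(k-j)n^2+K_{k+1}\qquad\text{for all }k\ge j .
\end{equation}
It holds for $j=0$, because a point of $A_k^0$ is a semialgebraic function of
$\rho_1,\dots,\rho_k,z_{k+1},\dots,z_r$.

Suppose that it holds for $j-1$. Let $Y_j$ be the projection of $A_{j-1}^{j-1}$ to
$Q$, so that $\dim Y_j\le K_j$. Lemma~\ref{lem:extend} gives a family $\mu^j$ that
extends $\mu^{j-1}$ on $Q$ and is $K_j$-tight on $Y_j$. This determines $D_j$. For
each $k\ge j$, the set $A_k^j$ is the fiber over $\nu_j$ of the map
$\rho_j-D_j(z)/3$ from $A_k^{j-1}$ to $\Mat$. By Fact~\ref{fact:fiber}, almost every
$\nu_j$ gives \eqref{eq:dim} for all these $k$. We pick one with
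$\|\nu_j\|_1\le1/3$. This completes the construction.

Now consider the following map from $X^1\times\dots\times X^r$ to itself. Given
$\rho$, let $z_j=\Phi^j(\rho_j)$, and replace each $\rho_j$ with the point of $X^j$
nearest to $D_j(z)/3+\nu_j$ in Euclidean distance. The map is continuous, so by
Brouwer's theorem it has a fixed point $\rho$. Let $z$ be the corresponding point of
$Q$.

\begin{claim}
The fixed point satisfies $(\mathrm{E}_j)$ for every $j$.
\end{claim}

\begin{claimproof}
Suppose that it satisfies $(\mathrm{E}_i)$ for all $i<j$. Then $z\in Y_i$ for all
$i\le j$. If $j\ge2$, the plan $\mu_z^{j-1}$ is $K_{j-1}$-tight, and
Lemma~\ref{lem:change} gives $\|D_j(z)\|_1\le5K_{j-1}\le m_j$. If $j=1$, then
$\|D_1(z)\|_1\le n=m_1$. Each column of $D_j(z)$ has $\ell_1$-norm at most $2$. Since
$\|\nu_j\|_1\le1/3$ and $m_j\ge1$, the point $D_j(z)/3+\nu_j$ already lies in $X^j$.
So it equals $\rho_j$.
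\end{claimproof}

In particular, $z\in Y_r$, and $\mu^r_z$ is $0$-tight. It thus has a single record,
which is $T(y(z))$-legal and has no vacant seat. This record gives an arrangement
$\pi$ and an order satisfying (a) for $y=y(z)$. Furthermore,
$x^\pi=\bar x(\mu^r_z)=\sum_jD_j(z)=3\sum_j(\rho_j-\nu_j)$. By
Corollary~\ref{cor:compress},
\[
\|x^\pi-y\|_\cL\le3\sum_{j=1}^r\bigl(\|\rho_j-\Phi^j(\rho_j)\|_\cL
+\|\nu_j\|_1\bigr)=O(\ell^4),
\]
which is (b).
\end{proof}

\section{Conclusion}

We studied how much stability can be guaranteed in \textsc{Seat Arrangement} without
symmetry. (1)~Every instance has an arrangement that is stable up to
$O(\sqrt d\log^4n)$ neighbors at seats of degree $d$. (2)~For fixed $\alpha>0$, every
large $\Delta$-regular seat graph with $1\le\Delta\le n^{1-\alpha}$ has a binary
instance that requires $\Omega(\min\{\Delta,\sqrt{\Delta\log n}\})$. (3)~Binary
preferences do not guarantee a stable arrangement on any sufficiently large seat graph
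of bounded degree without isolated vertices, including long paths.

Two questions remain. The first is whether $O(\sqrt{\Delta\log n})$ suffices for all
instances, as it does in the cases of Proposition~\ref{prop:easy}. The second is
computational. Our proof uses Brouwer's theorem and generic perturbations, and it gives
no efficient algorithm. We do not know whether an arrangement as in
Theorem~\ref{thm:main} can be found in polynomial time.

\begin{thebibliography}{99}

\bibitem{AFK} S.~Arora, A.~Frieze, and H.~Kaplan.
A new rounding procedure for the assignment problem with applications to dense graph
arrangement problems. \emph{Math. Program.}, 92:1--36, 2002.

\bibitem{ALSV} H.~Aziz, G.~Lisowski, M.~Suzuki, and J.~Vollen.
Neighborhood stability in assignments on graphs. arXiv:2407.05240, 2024.

\bibitem{AS} Y.~Azrieli and E.~Shmaya.
Lipschitz games. \emph{Math. Oper. Res.}, 38(2):350--357, 2013.

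\bibitem{BCW} D.~Berriaud, A.~Constantinescu, and R.~Wattenhofer.
Stable dinner party seating arrangements. In \emph{WINE 2023}, pages 3--20.
arXiv:2305.09549.

\bibitem{BLCHW} E.~Bodine-Baron, C.~Lee, A.~Chong, B.~Hassibi, and A.~Wierman.
Peer effects and stability in matching markets. In \emph{SAGT 2011}. arXiv:1104.0052.

\bibitem{BHJOOZ} H.~L. Bodlaender, T.~Hanaka, L.~Jaffke, H.~Ono, Y.~Otachi, and
T.~C. van der Zanden. Hedonic seat arrangement problems. arXiv:2002.10898.
Extended abstract in \emph{AAMAS 2020}, pages 1777--1779.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Budish} E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal
incomes. \emph{J. Polit. Econ.}, 119(6):1061--1103, 2011.

\bibitem{BS} M.~Bullinger and W.~Suksompong.
Topological distance games. \emph{Theor. Comput. Sci.}, 981:114238, 2024.

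\bibitem{CCR} E.~Ceylan, J.~Chen, and S.~Roy.
Optimal seat arrangement: What are the hard and easy cases?
In \emph{IJCAI 2023}, pages 2563--2571.

\bibitem{CKK} Y.-K. Che, J.~Kim, and F.~Kojima.
Stable matching in large economies. \emph{Econometrica}, 87(1):65--110, 2019.

\bibitem{vdD} L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{ES} R.~Eldan and M.~Singh.
Efficient algorithms for discrepancy minimization in convex sets.
\emph{Random Struct. Algorithms}, 53(2):289--307, 2018.

\bibitem{Finner} H.~Finner.
A generalization of H\"older's inequality and some probability inequalities.
\emph{Ann. Probab.}, 20(4):1893--1901, 1992.

\bibitem{Hoeffding} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{KM} S.~Kawase and S.~Miyazaki.
Computational complexity of envy-free and exchange-stable seat arrangement problems on
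grid graphs. arXiv:2411.10719, 2024.

\bibitem{LMNS} L.~Li, E.~Micha, A.~Nikolov, and N.~Shah.
Partitioning friends fairly. In \emph{AAAI 2023}.

\bibitem{MSu} P.~Manurangsi and W.~Suksompong.
Almost envy-freeness for groups: Improved bounds via discrepancy theory.
\emph{Theor. Comput. Sci.}, 930:179--195, 2022.

\bibitem{MS} S.~Massand and S.~Simon.
Graphical one-sided markets. In \emph{IJCAI 2019}, pages 492--498.

\bibitem{MPX} G.~L. Miller, R.~Peng, and S.~C. Xu.
Parallel graph decompositions using random shifts. In \emph{SPAA 2013}, pages 196--203.

\bibitem{Pisier} G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, expos\'e~5.

\bibitem{Spencer} J.~Spencer.
Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289(2):679--706, 1985.

\end{thebibliography}
\end{document}
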